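# A Sharp Hardness Threshold for Resolute Choice in Decision Trees with a Common Set of Local Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier, Jeantet and Spanjaard proved that computing the min expected utility of a strategy in a decision tree with multiple priors is NP-hard. Their proof uses vacuous probability intervals and equality constraints between nodes. We determine how far this intractability extends. We consider trees with utilities in $[0,1]$ whose ambiguous nodes all carry the same fixed, non-singleton set $K$ of distributions, with at most $h$ such nodes on a path. Equality constraints, if any, relate probabilities of the same outcome. For every such $K$, we locate the threshold between easy and hard approximation of the worst-case loss (one minus the min expected utility), on the exponential scale in $h$. On one side, rolling back the tree under a single prior suffices. On the other side, for every sufficiently large fixed $h$, evaluating a strategy is NP-hard and selecting one is $\Sigma_2^p$-hard, even with no equality constraint. At one end, the threshold is the Shannon capacity of $K$. At the other end, it gives the best approximation ratio for the loss achievable in polynomial time unless P = NP. For binary variables with a common interval of width $w$, this ratio is $(1+w)^{h-o(h)}$.

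## 1 Introduction

An agent who plans a sequence of tests, repairs or bets seldom knows the relevant probabilities exactly. The urn of Ellsberg [1961] is the standard illustration: a third of the balls are red, and the others are black or yellow in unknown proportions. The model of Gilboa and Schmeidler [1989] represents such knowledge by a set of priors and values a decision by its least expected utility over that set. A *resolute* agent [McClennen, 1990] applies this criterion once, at the root of the decision tree, to complete strategies.

Fargier, Jeantet and Spanjaard [2011] showed that merely evaluating a strategy is then NP-hard, even if all non-degenerate intervals are $[0,1]$ (their Proposition 1). Three questions remain. First, their reduction needs vacuous intervals and equality constraints, whereas their experiments use narrower intervals and no equality constraint. Is that case hard too? Second, how well can the value be approximated, and how does the answer depend on the amount of imprecision? Third, is selecting a strategy harder than evaluating one, as suggested by Fargier, Ben Amor and Guezguez [2011]?

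We answer these questions for trees with utilities in $[0,1]$, a common local set $K$, and at most $h$ ambiguous nodes on a path (Section 2 gives the precise model). View $K$ as a noisy channel: the sender picks $p\in K$ and the receiver sees one draw from $p$. Let $C(K)$ be its capacity, and consider the task of telling a min expected utility of at most $\varepsilon$ from one of at least $1-e^{-Bh}$, for large fixed $h$. If $B>C(K)$, one rolling back of the tree solves it. If $B<C(K)$, it is NP-hard for a given strategy and $\Sigma_2^p$-hard for an optimal one. This is one end of a threshold curve that we determine entirely. Its other end gives the optimal approximation ratio for the loss, up to a factor $e^{o(h)}$.

Two lines of earlier work are relevant. The first concerns neighbouring models. Inference in credal networks is NP-hard even on trees [Mauá *et al.*, 2014], and exact policy evaluation in non-rectangular robust MDPs is $\forall\mathbb R$-complete [Suilen and Pérez, 2026]. Games with imperfect recall [Koller and Megiddo, 1992] are NP-hard at constant precision with one player, and behavioural max-min in timeable two-player games is $\Sigma_2^p$-complete (see [Carminati *et al.*, 2026]). These results do not give a threshold in terms of the local imprecision.

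The second line, which is the closest, concerns constraint satisfaction. For vacuous $K$, evaluation contains the problem of satisfying as many constraints of arity $h$ as possible. The optimal exponent for that problem is due to Samorodnitsky and Trevisan [2000] and, on larger domains, to Engebretsen [2004]. Chan [2016] obtained a sharper lower-order term than ours in that case. What is new here is the threshold for *every* $K$, its validity without equality constraints, and the $\Sigma_2^p$-hardness of selection at the same threshold.

Section 2 presents the framework and Section 3 states the results. Section 4 gives the reduction, and Section 5 the matching procedure.

## 2 Decision Trees with a Common Local Set

We use the framework of Fargier, Jeantet and Spanjaard [2011]. A decision tree $\mathcal T$ has decision nodes, chance nodes and leaves. Each chance node carries a random variable and has one branch per value. A variable may label several nodes, but no two on the same path. A *prior* is a joint distribution of all the variables.

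Each chance node restricts, by probability intervals, the distribution of its variable conditional on the values observed above it. A set $\mathcal C_e$ of constraints may also equate conditional probabilities at different nodes. A constraint is void if one of its conditioning events has probability zero. We write $\mathcal P_{\mathcal T}$ for the set of priors satisfying all the constraints of the tree.

Throughout, $K$ is a fixed set of distributions on a finite domain $\mathcal D$, defined by rational probability intervals on events and having more than one element. We discard the outcomes that have probability zero throughout $K$. The set $K^\circ$ of members of $K$ with full support is then nonempty. We call $\mathcal T$ a *$(K,h)$-tree* if:

- each variable is either *crisp* (one rational distribution is imposed at all its nodes) or *ambiguous* (its domain is $\mathcal D$, and $K$ is imposed at all its nodes);
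- each path contains at most $h$ ambiguous nodes;
- each constraint of $\mathcal C_e$ equates the conditional probabilities of the same outcome at two ambiguous nodes;
- the utilities are rationals in $[0,1]$.

Outdegrees are not bounded. The tree is *free* if $\mathcal C_e=\emptyset$. It is *tied* if $\mathcal C_e$ says exactly that nodes with the same ambiguous variable have the same conditional distribution.

**Example 1** *The 3-SAT reduction of Fargier, Jeantet and Spanjaard produces tied $(K,3)$-trees, where $K$ contains all distributions on two outcomes. A sequence of bets on draws from at most $h$ distinct Ellsberg urns gives a $(K,h)$-tree with $K=\{p:p(\mathrm{red})=\frac13\}$.*

A *strategy* $s$ chooses one branch at each decision node. It will be convenient to measure its value by a *loss*:
$$L_P(s)=1-EU(P,s),\qquad L(s)=\max_{P\in\mathcal P_{\mathcal T}}L_P(s)=1-\underline{\mathrm{EU}}(s),\qquad L^*=\min_sL(s).$$
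For constants $c>c'$, we define two promise problems on $(K,h)$-trees.

- $\mathrm{EVAL}_h(c,c')$: given $\mathcal T$ and $s$, accept if $L(s)\ge c$ and reject if $L(s)\le c'$.
- $\mathrm{SELECT}_h(c,c')$: given $\mathcal T$, accept if $L^*\le c'$ and reject if $L^*\ge c$.

The gap $(c,c')$ is *hard at depth $h$* if the first problem is NP-hard and the second is $\Sigma_2^p$-hard, both on free trees and on tied trees. It is *easy at depth $h$* if both problems are solved, on all $(K,h)$-trees, by rolling back once with a fixed rational $q\in K$ at every ambiguous node. This takes a linear number of arithmetic operations.

On free trees the two problems belong to NP and $\Sigma_2^p$ respectively, so hardness there means completeness. Indeed, $\mathcal P_{\mathcal T}$ is then defined by nonnegativity and polynomially many linear constraints on the atomic probabilities. Its vertices have polynomial support and bit length, and they serve as certificates of a large loss.

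## 3 Locating the Threshold

Logarithms are natural, and $D(\cdot\|\cdot)$ denotes relative entropy. For $q\in K^\circ$, $\lambda>0$ and $A\ge0$, put
$$R_\lambda(q)=\max_{p\in K}\sum_{x\in\mathcal D}p(x)^{1+1/\lambda}q(x)^{-1/\lambda},\qquad \Gamma_K(A)=\inf_{\lambda>0,\;q\in K^\circ}\lambda\big(A+\ln R_\lambda(q)\big).$$
The quantity $\lambda\ln R_\lambda(q)$ is the radius of $K$ around $q$ for the Rényi divergence of order $1+1/\lambda$ [Csiszár, 1995]. Our main result is the following.

**Proposition 1** *Let $0<A<B$.*

*(i) If $B-A<\Gamma_K(A)$, the gap $(e^{-Ah},e^{-Bh})$ is hard at every sufficiently large depth $h$.*

*(ii) If $B-A>\Gamma_K(A)$, it is easy at every depth $h\ge1$.*

The two ends of the curve deserve separate statements. Let $\mathcal V$ be the set of vertices of $K$, and define
$$C(K)=\max_\pi\sum_{p\in\mathcal V}\pi(p)\,D\Big(p\,\Big\|\sum_{p'\in\mathcal V}\pi(p')p'\Big),\qquad \kappa(K)=\min_{q\in K^\circ}\ \max_{p\in K,\,x\in\mathcal D}\frac{p(x)}{q(x)},$$
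where $\pi$ ranges over distributions on $\mathcal V$. Since $K$ is not a singleton, $C(K)>0$ and $\kappa(K)>1$.

**Proposition 2** *Let $0<\varepsilon<1$ and $B>0$. At every sufficiently large depth $h$, the gap $(1-\varepsilon,e^{-Bh})$ is (i) hard if $B<C(K)$, and (ii) easy if $B>C(K)$.*

In particular, however small $K$ is, it is NP-hard to tell $\underline{\mathrm{EU}}(s)\le\varepsilon$ from $\underline{\mathrm{EU}}(s)\ge1-\varepsilon$ at some constant depth, for any $\varepsilon<\frac12$. With depth unrestricted, min expected utility therefore has no polynomial-time approximation within a constant factor, or within a constant additive error below $\frac12$, unless P = NP.

**Proposition 3** *On $(K,h)$-trees, one rolling back approximates $L(s)$, or $L^*$, within a factor $\kappa(K)^h$. In the second case it also returns a strategy of loss at most $\kappa(K)^hL^*$. Conversely, let $1\le\rho<\kappa(K)$ and let $h$ be a sufficiently large constant. Then, on free trees and on tied trees:*

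- *approximating $L(s)$ within $\rho^h$ is NP-hard;*
- *approximating $L^*$ within $\rho^h$ is $\Sigma_2^p$-hard;*
- *no polynomial-time algorithm finds a strategy of loss at most $\rho^hL^*$, unless P = NP.*

The proofs use a dual expression of $\Gamma_K$. It parallels the two forms of the strong converse exponent of a channel [Arimoto, 1973; Dueck and Körner, 1979], except that the centre $q$ must here belong to $K$. Let $\nu$ range over distributions on $\{(p,x):p\in\mathcal V,\ p(x)>0\}$. Write $\pi$ for its first marginal, and put
$$I(\nu)=\sum_{p,x}\nu(p,x)\ln\frac{\nu(p,x)}{\pi(p)p(x)}.$$
This function is nonnegative, continuous and convex.

**Lemma 1** *For all $A\ge0$,*
$$\Gamma_K(A)=\max_{\nu:\,I(\nu)\le A}\ \inf_{q\in K^\circ}\ \mathbb E_\nu\ln\frac{p(x)}{q(x)}.\tag{1}$$
*Moreover, $\Gamma_K$ is continuous on $(0,\infty)$, $\Gamma_K(0)=C(K)$, and $\Gamma_K(A)=\ln\kappa(K)$ for all large $A$.*

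**Proof.** The function $\mathbb E_\nu\ln(p(x)/q(x))+\lambda(A-I(\nu))$ is continuous, concave in $\nu$ and convex in $(q,\lambda)$, and $\nu$ ranges over a compact convex set. By the minimax theorem [Sion, 1958], $\max_\nu$ and $\inf_{q,\lambda}$ commute. Taking the infimum first gives the right side of (1).

Now take the maximum first. For each $p$, the Gibbs variational formula gives
$$\max_V\Big(\sum_xV(x)\ln\frac{p(x)}{q(x)}-\lambda D(V\|p)\Big)=\lambda\ln\sum_xp(x)^{1+1/\lambda}q(x)^{-1/\lambda},$$
where $V$ stands for $\nu(\cdot\mid p)$. The last sum is convex in $p$, so maximizing over $\pi$ gives $\lambda\ln R_\lambda(q)$. This proves (1).

As a finite infimum of affine functions of $A$, $\Gamma_K$ is concave, hence continuous on $(0,\infty)$. If $A=0$, then $\nu(p,x)=\pi(p)p(x)$ in (1). The infimum over $q$ is then the value at the barycentre $\sum_p\pi(p)p\in K$, which yields $C(K)$. If $A\ge\max_\nu I(\nu)$, the constraint in (1) disappears, and a second use of the minimax theorem yields $\ln\kappa(K)$. ■

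## 4 Building Hard Trees

We reduce from the following $\Sigma_2^p$-complete problem: given a Boolean formula $\psi(\sigma,\tau)$, is there a *winning* assignment $\sigma$, that is, one such that $\psi(\sigma,\tau)$ holds for all $\tau$?

The decision maker's strategy will be a word $z$, supposedly an encoding of a winning $\sigma$. The prior will act as a proof that it is no such thing, and each ambiguous node will give a noisy reading of one symbol of this proof. A path of the tree consults only one symbol of $z$, because a decision maker asked for several could adapt her later answers to the earlier questions.

We use three published results.

**Fact 1** [Guruswami and Sudan, 2000]. For every fixed $\delta>0$ there are an alphabet $\Sigma=\{0,1\}^t$ and a polynomial-time encoding $\sigma\mapsto\mathrm{Enc}(\sigma)\in\Sigma^n$, with $n$ depending only on $|\sigma|$, that has the following property. From any $z\in\Sigma^n$ one can compute in polynomial time the set $\mathrm{List}(z)$ of all $\sigma$ whose encoding agrees with $z$ on at least a fraction $\delta/8$ of the positions.

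**Fact 2** [Dinur, 2007, Corollary 9.3; see also Goldreich and Meir, 2007]. There are a constant $\gamma\in(0,1)$ and a polynomial-time algorithm that turns a Boolean circuit into a list of binary constraints. These bear on the input bits and on auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates a fraction $\epsilon<\gamma$ of them, its input bits are within relative Hamming distance $\epsilon/\gamma$ of an accepted input.

**Fact 3** [Rao, 2011; Dinur and Steurer, 2014, Corollary 1.2]. Consider a two-prover game in which, for each pair of questions and each answer of the right prover, at most one answer of the left prover wins. If its value is at most $1-\epsilon$, its $r$-fold parallel repetition has value at most $(1-\epsilon^2/16)^r$.

**Consulting One Decision.** Fix a rational $\delta\in(0,1)$ and the code of Fact 1. Call $z$ *refutable* if $\mathrm{List}(z)$ contains no winning assignment. We first build a two-prover game that checks refutability. Codes and proximity testers have been combined in similar ways before [Drucker, 2011], and the aim is close to that of decodable PCPs [Dinur and Harsha, 2013].

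Consider a circuit whose input consists of several copies of a word $z'\in\Sigma^n$, and of one string $\tau$ for each possible entry of $\mathrm{List}(z')$. It accepts if the copies are equal and each $\sigma$ in the list, together with its $\tau$, falsifies $\psi$. Thus $z'$ occurs in an accepted input exactly when it is refutable. We take enough copies for them to form at least half of the input bits. A *block* is the group of $t$ bits holding one symbol of one copy, and it has a *position* in $\{1,\dots,n\}$.

Apply Fact 2 to this circuit, and define a game $H$ as follows.

- The right prover receives a constraint $e$ and two blocks $k_1,k_2$, all uniform and independent. She assigns values to the variables of $e$, $k_1$ and $k_2$. These variables form a list of length $2t+2$, possibly with repetitions.
- The left prover receives a uniform entry $v$ of this list and, independently, a block $k$ chosen uniformly from $k_1,k_2$. He assigns values to $v$ and $k$.
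- They win if the right answer satisfies $e$ and restricts to the left answer.

Let $u$ and $w$ be the left and right questions in $\ell$ independent copies of $H$. Let $\iota$ be an independent uniform element of $\{1,\dots,\ell\}$, and let $J$ be the position of the block $k$ in copy $\iota$ of $u$. An answer $\beta$ to $w$ is *admissible* if it satisfies all $\ell$ constraints and, in copy $\iota$, gives this block the value $z_J$. Admissibility depends on $z$ only through $z_J$. We write $\beta|_u$ for the restriction of $\beta$ to $u$.

**Lemma 2** *There is a constant $\ell$, depending only on $\delta$, with the following properties.*

*(a) If $z$ is refutable, there are answers $\alpha(u)$, $\beta(w)$ such that $\beta(w)$ is always admissible and $\beta(w)|_u=\alpha(u)$.*

*(b) If $z=\mathrm{Enc}(\sigma)$ with $\sigma$ winning, then for any answers $\alpha(u,\iota)$, $\beta(w)$, the probability that $\beta(w)$ is admissible and $\beta(w)|_u=\alpha(u,\iota)$ is less than $\sqrt{2\delta}$.*

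**Proof.** For (a), both provers follow one satisfying assignment whose copies all equal $z$. We prove (b) in four steps.

*Step 1: assignments.* Say that a value of a block *matches* if it equals the symbol of $z$ at the position of that block. We claim that an assignment violating a fraction $\epsilon$ of the constraints matches on at most a fraction
$$\delta/8+2t\epsilon/\gamma\tag{2}$$
of the blocks. This is trivial if $\epsilon\ge\gamma$. Otherwise, by Fact 2, the assignment differs on at most a fraction $2t\epsilon/\gamma$ of the blocks from the copies of a refutable word $z'$. Since $\sigma\notin\mathrm{List}(z')$, the words $z$ and $z'$ agree on less than a fraction $\delta/8$ of the positions. The claim follows.

*Step 2: one copy.* A play of $H$ is a *hit* if the right answer matches on $k$. Put $c_0=(4t+4)(1+2t/\gamma)$. We show that any pair of strategies satisfies
$$\Pr[\text{hit}]\le\delta/8+c_0\Pr[\text{lose}].\tag{3}$$
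Call a right question *bad* if one of the $4t+4$ choices of left question leads to a loss. Then $\Pr[\text{bad}]\le(4t+4)\Pr[\text{lose}]$.

For fixed $k_1$, the values given to $v$ by the left prover on the questions $(v,k_1)$ form an assignment. If $(e,k_1,k_2)$ is not bad, this assignment satisfies $e$ and coincides with the right answer on $k_2$. Apply (2) and average over $k_1$. The right answer thus matches on $k_2$ with probability at most $\delta/8+(1+2t/\gamma)\Pr[\text{bad}]$. The same holds for $k_1$ by symmetry, which proves (3).

*Step 3: a group of copies.* Let $G$ consist of $g$ independent copies of $H$. It is won if all copies are won and at least a fraction $\delta/2$ of them are hits. Put $\epsilon_0=\delta/(8c_0)<\frac12$. Whatever $g$ is, the value of $G$ is at most $1-\epsilon_0$.

Suppose otherwise. Then each copy is lost with probability below $\epsilon_0$. Apply (3) to one copy with the other questions fixed, and average. Each copy is then a hit with probability at most $\delta/4$. By Markov's inequality, $G$ is won with probability at most $\frac12$, a contradiction.

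Choose $r$ with $(1-\epsilon_0^2/16)^r<\delta/2$, then $g\ge2r/\delta^2$, and set $\ell=gr$. By Fact 3, the $r$-fold repetition of $G$ has value less than $\delta/2$.

*Step 4: conclusion.* Suppose that the event in (b) has probability at least $\sqrt{2\delta}$. By Cauchy–Schwarz, with probability at least $2\delta$ it holds for two independent indices $\iota,\iota'$ and the same $(u,w)$. Fix a best value of $\iota'$, and let the left prover play $\alpha(\cdot,\iota')$. With probability at least $2\delta$, all $\ell$ copies are won and copy $\iota$ is a hit. Hence, with probability at least $\delta$, all copies are won and at least a fraction $\delta$ of them are hits.

Let the provers apply a shared random permutation to the copies before using these strategies, and undo it afterwards. The permuted questions are independent of the permutation. Conditionally on them, each of the $r$ groups is therefore a uniform sample of $g$ copies, and its fraction of hits has variance at most $1/(4g)$. When the overall fraction is at least $\delta$, Chebyshev's inequality shows that some group falls below $\delta/2$ with probability at most $r/(g\delta^2)\le\frac12$. The repetition of $G$ is thus won with probability at least $\delta/2$, contradicting Step 3. ■

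**Hiding the Shifts.** We now encode the provers' answers. The query pattern is taken from Samorodnitsky and Trevisan [2000], and its analysis follows Håstad [2001] and Håstad and Wigderson [2003]. We give the argument in full because we need an independence statement, (b) below, and not only a bound on an acceptance probability.

Fix integers $M,d\ge2$ and a rational $\eta\in(0,1)$. Put $m=d^2$, and index the vectors of $\mathbb Z_M^m$ by the *cells* $c=(i,j)$ of a $d\times d$ array. Let $\mathcal R$ be the set of vectors of the form $(x_i+x'_j)_{i,j}$, so that $|\mathcal R|\le M^{2d}$.

An *address* is a triple $(c,w,\phi)$, where $c$ is a cell, $w$ is a right question, and $\phi$ maps the answers to $w$ into $\mathbb Z_M$. Let $\mathcal A$ be the set of addresses. Put $\eta'=\eta/m$, and use Lemma 2 with $\delta$ so small that
$$\sqrt{2\delta}\le\eta'\,\eta^2\,(M|\mathcal D|)^{-2m}.\tag{4}$$
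Consider the following *experiment*.

1. Draw $u$ and $\iota$, which determine $J$. Draw $w_1,\dots,w_d$ independently from the law of $w$ given $u$.
2. For $i,j\le d$, draw independent uniform $\mathbb Z_M$-valued functions $f_i$ on the answers to $u$, and $f'_j$ on the answers to $w_j$.
3. For each cell $c=(i,j)$ and each answer $\beta$ to $w_j$, draw independently a uniform element of $\mathbb Z_M$ and a flag, raised with probability $\eta'$.
4. Draw a uniform *shift* $b\in\mathbb Z_M^m$.

The experiment does not depend on $z$. Since answer sets have constant size, its outcomes and their rational probabilities can be listed in polynomial time.

An outcome and a symbol $z_J$ together determine a tuple $a=(a_c)$ of $m$ distinct addresses, as follows. Let $\mu_c(\beta)$ be the element drawn in item 3 if the flag is raised or $\beta$ is not admissible, and let it be $0$ otherwise. For $c=(i,j)$, put
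$$\phi_c(\beta)=f_i(\beta|_u)+f'_j(\beta)+\mu_c(\beta),\qquad a_c=(c,\,w_j,\,\phi_c-b_c).$$

**Lemma 3** *(a) If $z$ is refutable, there is a map $\Lambda:\mathcal A\to\mathbb Z_M$ such that the vector $\Lambda(a)=(\Lambda(a_c))_c$ is uniform on $\mathbb Z_M^m$, and $\Lambda(a)+b\in\mathcal R$ with probability at least $1-\eta$.*

*(b) Let $z=\mathrm{Enc}(\sigma)$ with $\sigma$ winning, and let $b'$ be uniform on $\mathbb Z_M^m$ and independent of the experiment. For every map $Y:\mathcal A\to\mathcal D$, the pairs $(b,Y(a))$ and $(b',Y(a))$ are within total variation distance $\eta$.*

**Proof.** (a) Take the answers of Lemma 2(a) and put $\Lambda(c,w,\phi)=\phi(\beta(w))$. Then $\Lambda(a_c)=\phi_c(\beta(w_j))-b_c$, so $\Lambda(a)$ is uniform. With probability at least $1-m\eta'=1-\eta$, none of the $m$ relevant flags is raised. In that case $\Lambda(a_c)+b_c=f_i(\alpha(u))+f'_j(\beta(w_j))$ in every cell.

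(b) Let $\omega$ be a primitive $M$-th root of unity. For $y\in\mathcal D^m$ and nonzero $\chi\in\mathbb Z_M^m$, put
$$T=\mathbb E\big[\mathbf 1[Y(a)=y]\,\omega^{\chi\cdot b}\big].$$
It suffices to prove $|T|\le\eta(M|\mathcal D|)^{-m}$. Fourier inversion in $b$ then bounds, by the same quantity, the difference between the two laws at each of the $(M|\mathcal D|)^m$ points.

By symmetry, assume $\chi_{11}\ne0$. Averaging over $b$ gives $T=\mathbb E\prod_{c=(i,j)}\Psi_{c,w_j}(\phi_c)$, where
$$\Psi_{c,w}(\phi)=\frac1M\sum_{x\in\mathbb Z_M}\mathbf 1[Y(c,w,\phi-x)=y_c]\,\omega^{\chi_cx}.$$
These functions have modulus at most 1. Write $\Psi=\Psi_{(1,1),w_1}$ and expand it as $\Psi(\phi)=\sum_\xi\hat\Psi(\xi)\omega^{\xi\cdot\phi}$. For each constant $x$ we have $\Psi(\phi+x)=\omega^{\chi_{11}x}\Psi(\phi)$. Hence $\hat\Psi(\xi)\ne0$ implies $\sum_\beta\xi(\beta)=\chi_{11}$. For such $\xi$, the function $\xi^u(\alpha)=\sum_{\beta:\,\beta|_u=\alpha}\xi(\beta)$ is therefore not identically zero.

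Condition on everything except $f_1$, $f'_1$ and the draws defining $\mu_{11}$. The product becomes $\Psi(\phi_{11})F(f_1)F'(f'_1)$, where $F$ collects the cells $(1,j)$ with $j\ge2$, and $F'$ collects the cells with $i\ge2$. Its conditional expectation is
$$\sum_\xi\hat\Psi(\xi)\,\hat F(-\xi^u)\,\hat F'(-\xi)\;\mathbb E\,\omega^{\xi\cdot\mu_{11}}.$$
Let $|\xi|$ be the size of the support of $\xi$, and call $\xi$ *admissible* if this support contains only admissible answers. The last factor equals $(1-\eta')^{|\xi|}$ if $\xi$ is admissible, and $0$ otherwise. By Cauchy–Schwarz, Parseval's identity for $F'$, and the inequality $(1-\eta')^{2|\xi|}\le1/(\eta'|\xi|)$,
$$\eta'|T|^2\le\mathbb E\sum_{\xi\ne0\text{ admissible}}\frac{|\hat\Psi(\xi)|^2\,|\hat F(-\xi^u)|^2}{|\xi|}.\tag{5}$$

We turn (5) into randomized answers. Given $w$, the right prover picks $\xi$ with probability $|\hat\Psi_{(1,1),w}(\xi)|^2$ and answers a uniform element of its support. Given $(u,\iota)$, the function $F$ is independent of $w_1$, so the left prover can sample it himself. He then picks $\xi'$ with probability $|\hat F(\xi')|^2$ and answers any element of its support. In all remaining cases the provers answer arbitrarily.

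If $\xi'=-\xi^u$, the left answer is the restriction of some element of the support of $\xi$. The event of Lemma 2(b) thus has probability at least the right side of (5). Some deterministic answers do at least as well, so $\eta'|T|^2\le\sqrt{2\delta}$. We conclude by (4). ■

**Assembling the Tree.** Take a distribution $\nu$ as in Lemma 1, with marginals $\pi$ on $\mathcal V$ and $\bar\nu$ on $\mathcal D$. Let $q^*$ maximize $\sum_x\bar\nu(x)\ln q(x)$ over $K$. It is positive on the support of $\bar\nu$.

Let $\pi'$ be a rational distribution with the same support as $\pi$. Choose $M\ge2$ and a list of vertices $(p_i)_{i\in\mathbb Z_M}$ whose frequencies are given by $\pi'$. Define
$$\nu'(p,x)=\pi'(p)p(x),\qquad S(p,x)=\frac{\nu(p,x)}{\pi'(p)q^*(x)},\qquad\bar S(x)=\sum_p\pi'(p)S(p,x),$$
with $S=0$ outside the support of $\nu$. Thus $\bar S=\bar\nu/q^*$ on the support of $\bar\nu$, and $\bar S=0$ elsewhere. Differentiating the objective of $q^*$ along the segment from $q^*$ to $q$ gives
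$$\sum_xq(x)\bar S(x)\le1\qquad\text{for all }q\in K.\tag{6}$$
For a threshold $\theta>0$, define the set of *losing pairs*
$$\mathcal E=\Big\{(b,y)\in\mathbb Z_M^m\times\mathcal D^m:\ \prod_cS(p_{r_c-b_c},y_c)\ge\theta\ \text{ for some }r\in\mathcal R\Big\}.$$
This is a finite table that does not depend on $\psi$. Finally, fix a rational *stake* $\Delta\in(0,1]$.

The tree has one ambiguous variable for each address. For a tuple $a$, we write $X_a=(X_{a_c})_c$ for the corresponding variables. The crisp variables are $J$, distributed as in the experiment, and $W_1,\dots,W_n$, where $W_j$ is distributed as the outcome of the experiment given $J=j$. The root is a decision node with two kinds of branches.

- The *main branch* observes $J$. A decision node then chooses a symbol $z_J\in\Sigma$, and $W_J$ is observed. This determines $a$ and $b$, and the $m$ variables of $X_a$ are observed in turn. The utility is $1-\Delta$ if $(b,X_a)\in\mathcal E$, and $1$ otherwise.
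- There is a *side branch* for each tuple $a$ that occurs in the main branch. It observes the variables of $X_a$ in turn, then $J$, then $W_J$. All its utilities are $0$.

This is a $(K,m)$-tree, computable in polynomial time. We may declare it free or tied. A strategy either takes a side branch, and has loss $1$, or amounts to a word $z\in\Sigma^n$.

Let $\zeta$ be the probability that the product of $S$ over $m$ independent draws from $\nu'$ is at least $\theta$.

**Lemma 4** *In both the free and the tied tree:*

*(a) if $z$ is refutable, then $L(z)\ge\Delta(\zeta-\eta)$;*

*(b) if $z=\mathrm{Enc}(\sigma)$ with $\sigma$ winning, then $L(z)\le\Delta(\eta+M^{2d}/\theta)$.*

**Proof.** (a) Take $\Lambda$ from Lemma 3(a). Make all variables independent, and give the variable at each address $a_0$ the law $p_{\Lambda(a_0)}$. This prior is feasible in both trees. Since $\Lambda(a)$ is uniform and the addresses $a_c$ are distinct, the $m$ pairs $(p_{\Lambda(a_c)},X_{a_c})$ are independent with law $\nu'$. With probability at least $\zeta-\eta$, the product of their values of $S$ reaches $\theta$ and $r=\Lambda(a)+b$ lies in $\mathcal R$. The pair $(b,X_a)$ is then losing.

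(b) Let $P$ be any feasible prior. For each fixed tuple $a$, its side branch has two consequences. First, $(J,W_J)$ has the law of the experiment and is independent of $X_a$. Second, each variable of $X_a$ has a law in $K$ conditionally on the preceding ones. By (6) and successive conditioning, the second consequence gives
$$\mathbb E_P\prod_c\bar S(X_{a_c})\le1.\tag{7}$$

Draw $Y:\mathcal A\to\mathcal D$ from the law of the ambiguous variables under $P$, independently of the experiment. Summing over the outcomes of the experiment and using the first consequence, we get $L_P(z)=\Delta\Pr[(b,Y(a))\in\mathcal E]$. Lemma 3(b), applied to each value of $Y$, yields
$$L_P(z)\le\Delta\big(\eta+\Pr[(b',Y(a))\in\mathcal E]\big).$$
For fixed $y$ and $r$, the mean of $\prod_cS(p_{r_c-b'_c},y_c)$ over $b'$ is $\prod_c\bar S(y_c)$. Markov's inequality and a union bound over $\mathcal R$ give
$$\Pr[(b',y)\in\mathcal E]\le\frac{M^{2d}}\theta\prod_c\bar S(y_c).$$
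It remains to average over $y=Y(a)$ and apply (7). ■

The side branches are never worth choosing, but they restrict the priors. Some such device is needed for free trees. Indeed, in a free tree without decision nodes, any choice of local distributions extends to a prior, so evaluation by rolling back is exact. In the tied tree the side branches can be deleted, because every prior gives the leaves the same probabilities as some product prior.

**Choosing the Parameters.** Suppose that $m\le h$, that $c'<c\le1$, and that
$$\Delta(\zeta-\eta)\ge c,\qquad\Delta(\eta+M^{2d}/\theta)\le c'.\tag{8}$$
Then the gap $(c,c')$ is hard at depth $h$. To see this for $\mathrm{SELECT}$, note that a winning assignment gives $L^*\le c'$. If there is none, every word is refutable and $L^*\ge c$.

For $\mathrm{EVAL}$, start from a SAT instance $\psi'(\tau)$. Put $\psi=\neg\psi'$, with $\sigma$ a dummy bit, and take the strategy $\mathrm{Enc}(0)$. Its loss is at least $c$ if $\psi'$ is satisfiable, and at most $c'$ otherwise.

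It remains to achieve (8). We take $d=\lfloor\sqrt h\rfloor$ and fix $M$ independently of $h$. Then $m=h-o(h)$ and $M^{2d}=e^{o(h)}$.

**Proof of Proposition 1(i).** By continuity of $\Gamma_K$, there are $A_0>0$ and $\epsilon>0$ such that
$$A_0+4\epsilon\le A,\qquad B+5\epsilon\le A+\Gamma_0,\qquad\text{where }\Gamma_0=\Gamma_K(A_0).$$
Let $\nu$ attain (1) at $A_0$. As $q^*$ is a limit of points of $K^\circ$, we have $\mathbb E_\nu\ln(p(x)/q^*(x))\ge\Gamma_0$. Choose $\pi'$ with $D(\pi\|\pi')\le\epsilon$, and put $I'=D(\nu\|\nu')$. Then
$$I'=I(\nu)+D(\pi\|\pi')\le A_0+\epsilon,\qquad\mathbb E_\nu\ln S\ge I'+\Gamma_0.$$

Set $\theta=e^{m(I'+\Gamma_0-\epsilon)}$, and consider $m$ independent draws from $\nu$. For large $h$, the law of large numbers shows that, with probability at least $\frac12$, the product of $S$ is at least $\theta$ and the product of $\nu'/\nu$ is at least $e^{-m(I'+\epsilon)}$. Hence $\zeta\ge\frac12e^{-m(I'+\epsilon)}$. Choose $\eta\le\min(\zeta/2,1/\theta)$. For large $h$,
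$$\zeta-\eta\ge e^{-h(I'+2\epsilon)},\qquad\eta+M^{2d}/\theta\le e^{-h(I'+\Gamma_0-2\epsilon)}.$$
Take a rational $\Delta$ between $e^{-h(A-I'-2\epsilon)}$ and $e^{-h(A-I'-3\epsilon)}$. The latter number is at most 1. Then (8) holds with $c=e^{-Ah}$ and $c'=e^{-Bh}$. ■

**Proof of Proposition 2(i).** Let $\nu$ attain (1) at $A=0$. Then $\nu(p,x)=\pi(p)p(x)$, so $\nu'$ and $\nu$ have the same support. As $\pi'\to\pi$,
$$\mathbb E_{\nu'}\ln S\ \longrightarrow\ \mathbb E_\nu\ln\frac{p(x)}{q^*(x)}\ \ge\ C(K).$$
Fix $\pi'$ and $B'$ with $B<B'<\mathbb E_{\nu'}\ln S$. Take $\theta=e^{B'm}$, $\Delta=1$ and $\eta\le\min(\varepsilon/2,1/\theta)$. By the law of large numbers, $\zeta\to1$ as $h$ grows. So (8) holds for large $h$ with $c=1-\varepsilon$ and $c'=e^{-Bh}$. ■

## 5 Rolling Back under a Single Prior

We now show that a very simple procedure matches these bounds. Given $q\in K^\circ$, let $Q$ be the prior under which all variables are independent and every ambiguous variable has law $q$. It is feasible in every $(K,h)$-tree. Ordinary rolling back computes $L_Q(s)$ for a given $s$. It also computes $\min_sL_Q(s)$ and a minimizing strategy.

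**Lemma 5** *For every strategy $s$ of a $(K,h)$-tree and every $\lambda>0$,*
$$L(s)^{1+\lambda}R_\lambda(q)^{-\lambda h}\le L_Q(s)\le L(s).$$
*The same inequalities hold between $L^*$ and $\min_sL_Q(s)$.*

**Proof.** The right inequality holds because $Q$ is feasible. For the left one, let $P\in\mathcal P_{\mathcal T}$. Let $N$ range over the leaves that $s$ reaches with positive probability under $P$, and write $P(N)$ and $Q(N)$ for their probabilities. Induction from the leaves gives
$$\sum_NP(N)^{1+1/\lambda}Q(N)^{-1/\lambda}\le R_\lambda(q)^h.$$
Indeed, a crisp node contributes a factor 1, and an ambiguous node contributes at most $R_\lambda(q)$, which is at least 1. Let $l(N)\in[0,1]$ be one minus the utility of $N$. Hölder's inequality yields
$$\Big(\sum_NP(N)l(N)\Big)^{1+\lambda}\le R_\lambda(q)^{\lambda h}\sum_NQ(N)l(N)^{1+\lambda}\le R_\lambda(q)^{\lambda h}L_Q(s).$$
Maximizing over $P$ proves the left inequality. Minimizing over $s$ proves the last assertion. ■

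**Proof of Propositions 1(ii) and 2(ii).** If $B-A>\Gamma_K(A)$, choose $\lambda$ and a rational $q\in K^\circ$ such that $B'=A+\lambda(A+\ln R_\lambda(q))$ is less than $B$. By Lemma 5, a loss of at least $e^{-Ah}$ gives a rolled-back loss of at least $e^{-B'h}$. A loss of at most $e^{-Bh}$ gives a rolled-back loss of at most $e^{-Bh}$. A comparison with a rational between these two bounds decides both problems.

If $B>C(K)=\Gamma_K(0)$, choose $\lambda$ and a rational $q$ with $\lambda\ln R_\lambda(q)<B$. For large $h$ we have $(1-\varepsilon)^{1+\lambda}R_\lambda(q)^{-\lambda h}>e^{-Bh}$, and the same argument applies. ■

**Proof of Proposition 3.** Let $q$ attain $\kappa=\kappa(K)$. It can be taken rational, since it solves the linear program that maximizes $1/\kappa$ subject to $q\in K$ and $q(x)\ge(1/\kappa)\max_{p\in K}p(x)$ for all $x$. Every feasible prior satisfies $P(N)\le\kappa^hQ(N)$ at every leaf. Hence $L_Q(s)\le L(s)\le\kappa^hL_Q(s)$ for all $s$, which gives the positive statements.

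For the converse, use Lemma 1 to choose $A>0$ with $\Gamma_K(A)=\ln\kappa$. Choose $B$ with $\ln\rho<B-A<\ln\kappa$. An approximation within $\rho^h$ decides the gap $(e^{-Ah},e^{-Bh})$, which is hard by Proposition 1(i).

Finally, suppose that a strategy of loss at most $\rho^hL^*$ can be found in polynomial time. Apply the reduction to a formula $\psi$ that depends on $\sigma$ only. If $\psi$ is satisfiable, the strategy found has loss below $e^{-Ah}$. By Lemma 4(a) and (8), it is a word $z$ that is not refutable. Then $\mathrm{List}(z)$ contains a satisfying assignment, so SAT is decided in polynomial time. ■

For a binary variable with interval $[p^-,p^+]$ of width $w$, the two upper probabilities sum to $1+w$, so $\kappa\ge1+w$. Equality is attained at the probability $p^+/(1+w)$, which lies in the interval. The optimal ratio is thus $(1+w)^{h-o(h)}$ wherever the interval is located. Table 1 gives some values of the two constants.

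| Local set $K$ | $C(K)$ | $\kappa(K)$ |
|---|---|---|
| interval $[0,1]$ | $\ln2\approx0.693$ | $2$ |
| Ellsberg's urn | $\frac23\ln2\approx0.462$ | $2$ |
| interval $[0.25,0.75]$ | $\approx0.131$ | $1.5$ |
| interval $[0.45,0.55]$ | $\approx0.005$ | $1.1$ |

Table 1: Capacity threshold and base of the optimal approximation ratio.

## 6 Conclusion

The intractability of min expected utility does not depend on vacuous intervals, on equality constraints, or on a demand for exact values. For $(K,h)$-trees, it is governed by the curve $\Gamma_K$. On the exponential scale in $h$, no polynomial-time procedure approximates the loss better than rolling back under one well-chosen prior, unless P = NP. Beyond that accuracy, on free trees of large fixed depth, evaluation is NP-complete and selection is $\Sigma_2^p$-complete.

The hardness statements are asymptotic in $h$, and the polynomials in the reduction have very large degree. The boundary case $B-A=\Gamma_K(A)$, the lower-order factors and the best ratios at small depths remain open. It would also be useful to find the threshold when the nodes of one variable carry different intervals, since a feasible product prior need not exist in that case.

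## References

[Arimoto, 1973] S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Information Theory*, 19:357–359, 1973.

[Carminati *et al.*, 2026] L. Carminati, B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti, and T. Sandholm. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841, 2026.

[Chan, 2016] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016.

[Csiszár, 1995] I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Information Theory*, 41:26–34, 1995.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Dinur and Harsha, 2013] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Computing*, 42(6), 2013.

[Dinur and Steurer, 2014] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

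[Drucker, 2011] A. Drucker. A PCP characterization of AM. In *ICALP*, 2011. arXiv:1002.3664.

[Dueck and Körner, 1979] G. Dueck and J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Information Theory*, 25:82–85, 1979.

[Ellsberg, 1961] D. Ellsberg. Risk, ambiguity, and the Savage axioms. *Quarterly Journal of Economics*, 75:643–669, 1961.

[Engebretsen, 2004] L. Engebretsen. The nonapproximability of non-Boolean predicates. *SIAM J. Discrete Mathematics*, 18(1), 2004.

[Fargier, Ben Amor and Guezguez, 2011] H. Fargier, N. Ben Amor, and W. Guezguez. On the complexity of decision making in possibilistic decision trees. In *UAI*, 2011. arXiv:1202.3718.

[Fargier, Jeantet and Spanjaard, 2011] H. Fargier, G. Jeantet, and O. Spanjaard. Resolute choice in sequential decision problems with multiple priors. In *IJCAI*, 2011.

[Gilboa and Schmeidler, 1989] I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

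[Goldreich and Meir, 2007] O. Goldreich and O. Meir. Bridging a small gap in the gap amplification of assignment testers. Comment 3 on ECCC TR05-046, 2007; revised 2019.

[Guruswami and Sudan, 2000] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *STOC*, 2000.

[Håstad, 2001] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[Håstad and Wigderson, 2003] J. Håstad and A. Wigderson. Simple analysis of graph tests for linearity and PCP. *Random Structures and Algorithms*, 22(2):139–160, 2003.

[Koller and Megiddo, 1992] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4:528–552, 1992.

[Mauá *et al.*, 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *JAIR*, 50:603–637, 2014.

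[McClennen, 1990] E. F. McClennen. *Rationality and Dynamic Choice: Foundational Explorations*. Cambridge University Press, 1990.

[Rao, 2011] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Computing*, 40(6), 2011.

[Samorodnitsky and Trevisan, 2000] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. In *STOC*, 2000.

[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[Suilen and Pérez, 2026] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
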